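# The Reach of Cross-Order Information in Latent Space Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie et al. (2026) fit a latent space model to a non-uniform hypergraph by letting small hyperedges decide which absent large hyperedges to sample. We ask how far up the orders such guidance can reach. We take $n$ independent bounded latent positions with a smooth density and a sparse target order $m\to\infty$ with $m=o(\sqrt n)$. A sampler is measured by the fraction of the trace of the Fisher information that it retains.

The answer changes at a threshold set by the sub-Gaussian variance proxy of the positions. Below it, uniform sampling needs only a bounded number of negative examples per present hyperedge. Above it, under a nondegeneracy condition, we determine the limiting performance of the best proposal computed from a fixed set of lower orders that includes order two. If these orders supply $d$ hyperedges per node, with $1\ll d\le\sqrt n$, then retaining half of the information takes $\exp\{(1+o(1))\kappa m/(2d)+o(1)\}$ negative examples per present hyperedge, for an explicit $\kappa>0$. A node-by-node sampler attains this limit, given the lower-order intercepts, a bound on the positions and the symmetry type of their law. With the same lower orders, the sampler of Nie et al. needs $\exp\{(H+o(1))m\}$ with $H>0$, even when given the true positions. For arbitrary lower orders with $1\le d\ll m$, we prove a lower bound $\exp(cm/d)$.

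## 1 Introduction

Group interactions come in many sizes, and a non-uniform hypergraph stores each one as a hyperedge whose order is the size of the group. Latent space models (Hoff et al. 2002) explain such data through unobserved node positions. Their likelihood has one term for every possible group, so it cannot be enumerated at high orders. A standard remedy is to keep the present hyperedges, sample some absent ones as negative examples, and correct for the sampling (Raftery et al. 2012). The CINE method of Nie et al. (2026) adds the idea that lower orders should choose these negative examples. It scores small groups using the order-two data, selects one as a core, and fills up the core with uniformly drawn nodes.

For a fixed order, Nie et al. show that $b$ negative examples per present hyperedge retain at least a fraction $ab/(1+ab)$ of the information. Here $a$ measures how well the proposal covers the true hyperedge distribution. The method is motivated by what happens as the order grows, but its theory holds the order fixed. This leaves a basic question: *up to what order can a given amount of lower-order data guide the sampling, if it is used in the best possible way?*

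Earlier theory for negative sampling does not answer it. Fithian and Hastie (2014) and Wang et al. (2021) treat pilot-based sampling with a fixed number of parameters, where a consistent pilot is asymptotically as good as the truth. Chehab et al. (2022) optimize the noise distribution of noise-contrastive estimation as a function of the true distribution. Lee et al. (2022) prove an exponential loss for one particular noise distribution, a moment-matched Gaussian. Chatterjee and Diaconis (2018) show that importance sampling from a given proposal costs about the exponential of a Kullback–Leibler divergence. None of these results bounds all proposals that can be learned from a pilot sample. Wu et al. (2024) allow growing hyperedge orders, but in a different model that needs no negative examples.

We show that consistency of the pilot is not enough. If each node lies in $d$ lower-order hyperedges, its position is known to accuracy about $d^{-1/2}$. An order-$m$ candidate combines $m$ such errors. When large hyperedges are strongly aligned in the latent space, its log odds are therefore uncertain by about $\sqrt{m/d}$, and no proposal can remove this uncertainty.

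We make four contributions, under the assumptions of Section 3.

1. We locate a threshold in the latent law. Below it, a large hyperedge carries bounded information and needs no guidance. Above it, under a nondegeneracy condition, it carries information of order $m$ and uniform sampling is exponentially expensive. Berthet et al. (2019) found a related transition in the sample complexity of the Ising blockmodel.
2. Above the threshold, we find the exact limit of the information retained by the best proposal learned from a fixed set of lower orders. A bounded budget retains half of the information exactly when $m=O(d)$. This is our main result.
3. We give a sampler that attains the limit. With the same lower orders, it reduces the exponent of the CINE budget from order $m$ to order $m/d$.
4. We show that $m=O(d)$ remains necessary for any collection of lower orders.

## 2 Methodology

### 2.1 Shared Latent Space Model and Retained Information

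Let $\Omega_k$ be the collection of $k$-subsets of $[n]$, called the order-$k$ candidates. Fix the latent dimension $r$, and put $\gamma=\sqrt{2/r}$ and $\gamma_k=\gamma/\sqrt{k(k-1)}$. Given positions $Z=(z_1,\dots,z_n)^\top$, the model of Nie et al. has independent indicators $A_e\sim\operatorname{Bernoulli}(p_e)$, where

$$
p_e=\operatorname{logit}^{-1}\{\beta_k+s(e)\},\qquad s(e)=\gamma_k\sum_{\{i,j\}\subseteq e}z_i^\top z_j,\qquad e\in\Omega_k. \tag{1}
$$

We draw the $z_i$ independently from a law $\nu$ with mean zero. This replaces their empirical centering constraint.

Let $m$ be the target order, and let $G$ denote the data at a set $\mathcal L\subseteq\{2,\dots,m-1\}$ of *guiding orders*. With $\Xi_k=\mathbb E\exp s(e)$ for $e\in\Omega_k$, define

$$
d_k=\binom{n-1}{k-1}e^{\beta_k}\,\Xi_k,\qquad d=\sum_{k\in\mathcal L}d_k .
$$

The *participation* $d$ bounds the expected number of guiding hyperedges at a node. It is asymptotic to that number when the occurrence probabilities are uniformly small.

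A proposal is a function $q\ge0$ on $\Omega_m$ with total mass at most one, where missing mass represents discarded draws. It is *admissible* if it is computed from $G$ and independent randomization. It may use $\nu$ and all intercepts. The proposals of CINE and of its sequential version CINE++ are admissible.

Let $\mu_m=\sum_{e\in\Omega_m}p_e$. At *budget ratio* $b$, we make a Poisson number of draws with mean $b\mu_m$, so $e$ is drawn with probability $\pi_e=1-\exp\{-b\mu_mq(e)\}$. Let $g_e$ be the gradient of the log odds of $e$ in the positions and the intercept. The full and retained information matrices of Nie et al. are

$$
F_m=\sum_{e\in\Omega_m}p_e(1-p_e)g_eg_e^\top,\qquad
J_m=\sum_{e\in\Omega_m}p_e(1-p_e)\,\omega_e\,g_eg_e^\top,\qquad
\omega_e=\frac{\pi_e}{p_e+(1-p_e)\pi_e}.
$$

We study the retained fraction and the half-information budget,

$$
\mathcal R(q,b)=\mathbb E\,\frac{\operatorname{tr}J_m}{\operatorname{tr}F_m},\qquad
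b^*=\inf\Big\{b:\sup_{q\text{ admissible}}\mathcal R(q,b)\ge\tfrac12\Big\}. \tag{2}
$$

The function $\mathcal R$ is nondecreasing in $q$ and in $b$. An upper bound on $\mathcal R$ also limits every guarantee of the form $J_m\succeq cF_m$.

### 2.2 A Node-by-Node Proposal

Let $\phi$ be the $N(0,\gamma_mI_r)$ density, and put $k_t(z)=\exp(t^\top z-\gamma_m\|z\|^2/2)$. For $e\in\Omega_m$,

$$
\exp s(e)=\int\phi(t)\prod_{i\in e}k_t(z_i)\,dt. \tag{3}
$$

This is the Hubbard–Stratonovich identity. Ellis and Newman (1978) use it for Curie–Weiss models, and Koehler et al. (2022) use it to sample low-rank Ising models. It says that the members of a hyperedge are nearly independent given a common *field* $t$.

Let $\mathcal S$ be one of the groups $\{I_r\}$, $\{\pm I_r\}$ and $O(r)$, chosen to match the symmetry of $\nu$. Given an estimate $\widehat Z$, set $\widehat M(t)=n^{-1}\sum_ik_t(\widehat z_i)$. Let $\overline M(t)$ be the average of $\widehat M(Ot)$ over $O\in\mathcal S$.

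We first draw $t$ from the density $\widehat\rho\propto\phi\,\overline M^{\,m}$. We then draw $m$ nodes independently with probabilities proportional to $k_t(\widehat z_i)$, and discard the draw if a node repeats. The resulting proposal is

$$
\widehat q(e)=m!\int\widehat\rho(t)\prod_{i\in e}\frac{k_t(\widehat z_i)}{n\widehat M(t)}\,dt. \tag{4}
$$

Since $\mathcal S$ is a normal subgroup of $O(r)$, an orthogonal transformation of $\widehat Z$ leaves $\widehat q$ unchanged.

### 2.3 Computation

Algorithm 1 builds $\widehat Z$ from a spectral start in the style of Xu (2018) and Ma et al. (2020), a node-wise refit, and a one-step likelihood correction.

> **Algorithm 1.** *Input:* $G$ with $2\in\mathcal L$, the guiding intercepts, a bound $L$ on $\|z_i\|$, and $\mathcal S$. Set $d_0=ne^{\beta_2}$, $\eta=d_0^{-1/8}$ and $K=\binom{\lceil\log d_0\rceil+r}{r}$.
>
> 1. Give each pair of nodes color 1, 2 or 3, independently, with probabilities $\eta$, $\eta$ and $1-2\eta$.
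> 2. Form the adjacency matrix of the present pairs of color 1. Delete the edges at nodes of degree above $2\eta d_0e^{L^2}$, and divide by $\eta e^{\beta_2}$. Take the best rank-$K$ approximation, clip its entries to $[e^{-L^2},e^{L^2}]$, and apply $\sqrt r\log$ entrywise. Factor the nearest positive semidefinite matrix of rank at most $r$, and project the rows of the factor onto the ball of radius $L$. Call the result $\widetilde Z$.
> 3. For each $i$, let $\check z_i$ minimize over $\|z\|\le L$ the Bernoulli loss of the color-2 pairs containing $i$, with the other positions fixed at $\widetilde Z$.
> 4. Let $f$ range over all guiding candidates except the pairs of colors 1 and 2. Evaluate $p_f$ and $\nabla_Zs(f)$ at $\check Z$ to obtain $\check p_f$ and $\check g_f$. With $+$ denoting the pseudoinverse, set
> $$\check F=\sum_f\check p_f(1-\check p_f)\check g_f\check g_f^\top,\qquad \widehat Z=\check Z+\check F^{+}\sum_f(A_f-\check p_f)\check g_f .$$
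> 5. Project the rows of $\widehat Z$ onto the ball of radius $L+1$, and return the proposal (4).

Computing $\widehat Z$ takes polynomial time for fixed $\mathcal L$. Drawing the field and evaluating (4) require numerical integration in dimension $r$. No candidates outside the guiding orders are enumerated.

## 3 Theory

All limits are taken as $n\to\infty$, and proofs are in the Supplementary Material. Define

$$
\Lambda(t)=\log\int e^{t^\top z}d\nu(z),\qquad d\nu_t=e^{t^\top z-\Lambda(t)}d\nu,\qquad \Psi(t)=\Lambda(t)-\frac{\|t\|^2}{2\gamma}.
$$

The sub-Gaussian variance proxy of $\nu$ is $\sigma^2=\sup_{t\neq0}2\Lambda(t)/\|t\|^2$, and we put $\theta=\gamma\sigma^2$. Then $\Psi_*=\max\Psi$ is positive exactly when $\theta>1$. Let $T$ be the set of maximizers of $\Psi$.

### 3.1 When Guidance Is Needed

**Assumption 1.** The law $\nu$ is fixed, has mean zero, and is supported in $\{\|z\|\le L\}$. It has a density that is positive and continuously differentiable on an open set $\mathcal O$ with $\nu(\mathcal O)=1$.

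**Assumption 2.** We have $m\to\infty$, $m^2/n\to0$ and $\beta_m/m\to-\infty$.

The last condition makes the target order sparse. It allows as many as $n^{m/2}$ expected hyperedges, so the target order may hold far more information than the guiding orders.

**Assumption 3.** We have $\theta>1$. Both $\nu$ and $\mathcal O$ are $\mathcal S$-invariant, $T$ is a single $\mathcal S$-orbit, and $\Psi(t)\le\Psi_*-c\operatorname{dist}(t,T)^2$ for some $c>0$ and all $t$.

Assumption 3 asks that the maximizer be nondegenerate and unique up to symmetry. Under it, $t_*=\|t\|>0$ and $H=\operatorname{KL}(\nu_t\|\nu)>0$ do not depend on the choice of $t\in T$.

**Theorem 1 (Threshold).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\theta<1$, then $\operatorname{tr}F_m/\mu_m=O_P(1)$. For every $\alpha\in(0,1]$ with $(1+\alpha)\theta<1$, there is a constant $C$ such that the uniform proposal satisfies $\liminf\mathcal R\ge1-Cb^{-\alpha}$ for every fixed $b>0$.*

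*(b) Under Assumption 3, $\operatorname{tr}F_m/(m\mu_m)\to t_*^2$ in probability.*

Above the threshold, a large hyperedge thus carries much more information. The next result shows that uniform completion captures it only at exponential cost.

A *completion proposal with core size $h$* draws a uniform candidate with a fixed probability $\epsilon\in(0,1]$. Otherwise it draws a core of $h$ nodes and adds $m-h$ uniform nodes. The law of the core is arbitrary and may depend on the true $Z$. Uniform sampling is the case $\epsilon=1$. In CINE, $h$ is the largest retained order below $m$.

**Proposition 1 (Cost of uniform completion).** *Under Assumptions 1–3, let $q$ be a completion proposal.*

*(a) Let $h=o(m)$ and fix $\delta>0$. Then $\mathcal R(q,b)\to0$ if $\log b\le(H-\delta)m$, and $\mathcal R(q,b)\to1$ if $\log b\ge(H+\delta)m$.*

*(b) If $\limsup h/m<1-\operatorname{ess\,inf}(d\nu_t/d\nu)$ for $t\in T$, then $\mathcal R(q,e^{cm})\to0$ for some $c>0$.*

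With a small core, CINE has the same exponent as uniform sampling, however accurate its preliminary estimate is. With a large core, it must score $\binom nh$ candidates.

### 3.2 The Exact Reach of Lower Orders

**Assumption 4.** The set $\mathcal L$ is fixed and contains 2. We have $d_k=\alpha_kd$ for fixed $\alpha_k>0$, with $d\to\infty$ and $d\le\sqrt n$.

The participation may grow arbitrarily slowly. The information about a node at $z$, per unit of participation, is the positive definite matrix

$$
\mathcal I(z)=\sum_{k\in\mathcal L}\frac{\alpha_k\gamma_k^2}{\Xi_k}\,
\mathbb E\Big[(z_2+\dots+z_k)(z_2+\dots+z_k)^\top e^{s(\{1,\dots,k\})}\,\Big|\,z_1=z\Big].
$$

For any $t\in T$ and a standard normal variable $N$, define

$$
\kappa=\int t^\top\mathcal I(z)^{-1}t\;d\nu_t(z),\qquad
\psi(b,v)=\mathbb E\operatorname{logit}^{-1}\!\Big(\log b-\frac v2+\sqrt v\,N\Big).
$$

By symmetry, $\kappa$ does not depend on the choice of $t$.

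**Theorem 2 (Optimal retained information).** *Under Assumptions 1–4, let $v_n=\kappa m/d$, and take suprema over admissible proposals.*

*(a) If $v_n\to v\in[0,\infty)$, then for every fixed $b>0$,*

$$
\lim_{n\to\infty}\ \sup_q\mathcal R(q,b)=\lim_{n\to\infty}\mathcal R(\widehat q,b)=\psi(b,v).
$$

*(b) Suppose $v_n\to\infty$, and fix $\delta\in(0,1)$. If $\log b\le(1-\delta)v_n/2$, then $\sup_q\mathcal R(q,b)\to0$. If $\log b\ge(1+\delta)v_n/2$, then $\mathcal R(\widehat q,b)\to1$.*

At $v=0$ the limit is $b/(1+b)$, which is the guarantee of Nie et al. for a perfect proposal. For $v>0$ it is strictly smaller, although the preliminary estimate is consistent. Since $\psi(b,v)=1/2$ exactly when $\log b=v/2$, one formula covers all regimes.

**Corollary 1.** *Under Assumptions 1–4,*

$$
\log b^*=\{1+o(1)\}\,\frac{\kappa m}{2d}+o(1).
$$

*In particular, $b^*$ stays bounded if and only if $m=O(d)$.*

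The coverage constant $a$ of Nie et al. must satisfy $a\le1/b^*$, so it decays at least exponentially in $m/d$ for every admissible proposal. CINE builds all its proposals from order two. The lower bound on the budget therefore applies to it with $\mathcal L=\{2\}$, whatever its core size. CINE++ may use many growing orders, and the next theorem covers that case.

**Theorem 3 (Arbitrary guiding orders).** *Under Assumptions 1–3, let $\mathcal L\subseteq\{2,\dots,m-1\}$ and its intercepts depend on $n$ in any way, with $d\ge1$ and $m/d\to\infty$. Then $\log b^*\ge cm/d$ for large $n$, where $c>0$ depends only on $\nu$ and $r$. If $\log b=o(m/d)$, then $\sup_q\mathcal R(q,b)\to0$ over admissible proposals.*

## 4 Examples

**Example 1.** Let $r=1$ and let $\nu$ be uniform on $[-L,L]$. Then $\Lambda(t)=\log\{\sinh(Lt)/(Lt)\}$ and $\theta=\sqrt2L^2/3$. Since $\Lambda'$ is strictly concave on $(0,\infty)$, Assumption 3 holds with $\mathcal S=\{\pm1\}$ whenever $\theta>1$. In that case, under Assumptions 2 and 4, the best proposal at budget ratio 4 retains 80% of the information in the limit if $m=o(d)$. It retains 50% if $m\sim(2\log4)d/\kappa$, and a vanishing fraction if $m\gg d$.

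**Example 2.** The simulations of Nie et al. place the positions near a circle in the plane, with radii from 1.4 to 2. The uniform law on a circle of radius $c$ has $\theta=c^2/2$, so these radii run from about the threshold to $\theta=2$. They report that the probability errors of uniform sampling grow with the radius. This agrees in direction with our results, but it does not test them: their latent law is unbounded and their orders are at most seven.

## 5 Discussion

Guidance is needed in the same regime in which large hyperedges are most informative. There, lower orders can guide sampling at a bounded budget only up to an order proportional to their participation. A method that climbs through the orders must therefore accumulate participation at least in proportion to the order it has reached.

The lower bounds concern Poisson negative sampling guided by lower orders. They do not restrict methods that build proposals from the target order, or that avoid sampling. Our attainment result concerns the trace of the information and uses known guiding intercepts. We have not treated the critical case $\theta=1$, the exact constant for bounded $d$, or whether Theorem 3 is attained with growing guiding orders.

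## Supplementary Material: Proofs

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Write $S_e=\sum_{i\in e}z_i$ and $\lambda=m/d$.

Since $(k-1)\gamma_k\le\gamma$, moving one position a distance $x$ within the ball of radius $L$ changes a score of any order by at most $\gamma Lx$. We call this the *Lipschitz bound*. It gives $|s(e)|\le Cm$ on $\Omega_m$, so $\max_{e\in\Omega_m}p_e\le e^{\beta_m+Cm}\to0$.

### A.1 Preliminary Lemmas

Define

$$
\Xi(Z)=\binom nm^{-1}\sum_{e\in\Omega_m}e^{s(e)},\qquad P_Z(e)=\frac{e^{s(e)}}{\binom nm\Xi(Z)} .
$$

**Lemma A.1.** *Under Assumptions 1 and 2, $\Xi(Z)/\Xi_m\to1$ in $L^2$.*

*Proof.* The ratio has mean one. If $|e\cap e'|=j$, replace the shared positions in $e'$ by fresh draws from $\nu$. The Lipschitz bound gives $\mathbb Ee^{s(e)+s(e')}\le e^{Cj}\Xi_m^2$. For independent uniform candidates, $\mathbb E\binom{|e\cap e'|}{j}\le(m^2/n)^j/j!$. The second moment of the ratio is thus at most $\exp(e^Cm^2/n)\to1$. ∎

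Let $\mathbb P$ be the law of $(Z,G,e)$ in which, given $Z$, the candidate $e\sim P_Z$ is independent of $G$. We include any external randomization in $G$. Let $\mathbb Q$ have density $\Xi(Z)/\Xi_m$ with respect to $\mathbb P$. By Lemma A.1, the total variation distance between the two laws tends to zero.

Adjoin a field $t$ with conditional law $N(\gamma_mS_e,\gamma_mI_r)$, and put $M(t)=\int k_t\,d\nu$. By (3), $\mathbb Q$ has the following description.

- The candidate $e$ is uniform, and $t$ is independent of it with density $\rho=\phi M^m/\Xi_m$.
- Given $(e,t)$, the positions are independent, with law $k_t\nu/M(t)$ inside $e$ and law $\nu$ outside.
- Given these variables, $G$ follows (1).

**Lemma A.2.** *Under Assumptions 1–3, there is $c_0>0$ such that*

$$
\int e^{c_0m\operatorname{dist}(t,T)^2}\rho(t)\,dt\le C,\qquad \log\Xi_m=m\Psi_*+o(m). \tag{A.1}
$$

*Under $\mathbb Q$, both $\operatorname{dist}(t,T)$ and $\gamma_mS_e-t$ tend to zero in probability.*

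*Proof.* We have $1/\gamma_m=m/\gamma+O(1)$ and $m\log M=m\Lambda+O(1)$. Hence

$$
\phi(t)M(t)^m=(2\pi\gamma_m)^{-r/2}\exp\big[m\Psi(t)+O\{1+\operatorname{dist}(t,T)^2\}\big].
$$

Assumption 3 and $\nabla^2\Psi\succeq-I_r/\gamma$ give $\Psi_*-\Psi(t)\asymp\operatorname{dist}(t,T)^2$. The set $T$ is finite or a sphere. If its codimension is $j$, then $\int e^{-xm\operatorname{dist}(t,T)^2}dt\asymp m^{-j/2}$ for each fixed $x>0$. This proves (A.1). The last claim follows from (A.1) and the conditional law of $t$. ∎

Put $W_e=\|g_e\|^2=1+\gamma_m^2\sum_{i\in e}\|S_e-z_i\|^2$. Then $1\le W_e\le Cm$ and $W_e=m\|\gamma_mS_e\|^2+O(1)$. Since $p_e=\{1+o(1)\}\mu_mP_Z(e)$ uniformly,

$$
\frac{\operatorname{tr}F_m}{\mu_m}=\{1+o(1)\}\sum_eP_Z(e)W_e,\qquad
\frac{\operatorname{tr}J_m}{\operatorname{tr}F_m}=\frac{\sum_eP_Z(e)W_e\omega_e}{\sum_eP_Z(e)W_e}+o(1). \tag{A.2}
$$

From $\pi_e\le b\mu_mq(e)$ we obtain, uniformly in $e$, $q$ and $b$,

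$$
\omega_e\le\frac{bq(e)}{bq(e)+P_Z(e)}+o(1). \tag{A.3}
$$

Equality holds in (A.3) if

$$
b\binom nm\max_eq(e)\le e^{Cm}, \tag{A.4}
$$

because then $b\mu_mq(e)\le e^{\beta_m+C'm}\to0$. Define

$$
\Gamma_b(P,q)=\sum_e\frac{bq(e)P(e)}{bq(e)+P(e)},\qquad X=q(e)\binom nm\,\Xi_m\,e^{-s(e)} .
$$

By the definition of $\mathbb Q$, we have $\mathbb E_{\mathbb Q}X=\mathbb E\sum_eq(e)\le1$.

**Lemma A.3.** *Under Assumptions 1–3, uniformly over $b$ and over all proposals, admissible or not,*

$$
\mathcal R(q,b)\le\mathbb E\,\Gamma_b(P_Z,q)+o(1)=\mathbb E_{\mathbb Q}\frac{bX}{1+bX}+o(1).
$$

*The inequality is an equality under (A.4).*

*Proof.* By Lemma A.2, the bounded variable $W_e/m$ tends to $t_*^2$ in probability under $\mathbb Q$, and hence under $\mathbb P$. Thus

$$
\mathbb E\sum_eP_Z(e)\,|W_e/m-t_*^2|\to0. \tag{A.5}
$$

The first relation follows from (A.2), (A.3) and (A.5). For the second, use $q(e)/P_Z(e)=X\,\Xi(Z)/\Xi_m$, Lemma A.1 and the Lipschitz continuity of $\operatorname{logit}^{-1}$. Then replace $\mathbb P$ by $\mathbb Q$. ∎

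### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Part (b) follows from (A.2) and (A.5).

For (a), choose $x>1+\alpha$ with $x\theta<1$, and let $N_r$ be a standard normal vector. Then

$$
\mathbb Ee^{x\gamma_m\|S_e\|^2/2}=\mathbb Ee^{m\Lambda(\sqrt{x\gamma_m}N_r)}\le(1-xm\gamma_m\sigma^2)^{-r/2}=O(1).
$$

We have $s(e)\le\gamma_m\|S_e\|^2/2$ and $W_e\le C(1+\gamma_m\|S_e\|^2)$. So for a fixed candidate $e$, both $\mathbb EW_ee^{s(e)}$ and $\mathbb EW_ee^{(1+\alpha)s(e)}$ are bounded. Jensen's inequality gives $\Xi_m\ge1$, so $\Xi(Z)\ge1/2$ with probability tending to one. The first claim now follows from (A.2).

The uniform proposal satisfies (A.4). Using $W_e\ge1$ and $(1+y)^{-1}\le y^{-\alpha}$, on the same event we get

$$
1-\frac{\operatorname{tr}J_m}{\operatorname{tr}F_m}\le Cb^{-\alpha}\binom nm^{-1}\sum_eW_ee^{(1+\alpha)s(e)}+o(1).
$$

Taking expectations proves the second claim. ∎

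*Proof of Proposition 1.* For $t\in T$ we have $\nabla\Lambda(t)=t/\gamma$, so $H=t_*^2/(2\gamma)-\Psi_*$. Lemma A.2 gives $s(e)/m\to t_*^2/(2\gamma)$ in probability under $\mathbb Q$. For the proposal with constant value $\epsilon/\binom nm$, it follows that $\log X=-m\{H+o_P(1)\}$. Lemma A.3 and monotonicity give the second claim of (a).

For the other claims, we use the bound $\Gamma_b(P_Z,q)\le P_Z(\mathcal T^c)+bq(\mathcal T)$, valid for any $\mathcal T\subseteq\Omega_m$. The uniform component counts as a completion of the empty core.

In (a), take $\mathcal T=\{e:s(e)\ge mt_*^2/(2\gamma)-m\delta/2\}$, so that $P_Z(\mathcal T)\to1$ in probability. Given a draw from $q$, replace its core by uniform nodes from outside the draw. This changes the score by at most $Ch$ and produces a uniform $m$-subset of the complement of the core. Hence

$$
\sum_eq(e)e^{s(e)}\le e^{Ch}\,\Xi(Z)\binom nm\Big/\binom{n-h}m=\exp\{m\Psi_*+o_P(m)\}.
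$$

Markov's inequality gives $q(\mathcal T)\le\exp\{-m(H-\delta/2)+o_P(m)\}$, which proves (a).

In (b), choose $x$ with $\limsup h/m<x<1-\operatorname{ess\,inf}(d\nu_t/d\nu)$. For each $t\in T$, the set $B=\{d\nu_t/d\nu<1-x\}$ satisfies $\nu_t(B)<(1-x)\nu(B)$. By compactness, there are finitely many sets $B_j$, levels $x_j<(1-x)\nu(B_j)$ and a constant $c>0$ such that every $t$ near $T$ has $\nu_t(B_j)\le x_j-c$ for some $j$.

Let $\mathcal T$ consist of the candidates with at most $x_jm$ positions in $B_j$ for some $j$. The description of $\mathbb Q$ shows that $P_Z(\mathcal T)\to1$ in probability. Each $B_j$ contains a fraction $\nu(B_j)+o_P(1)$ of the nodes outside any core, and a draw from $q$ contains at least $(1-x)m$ uniform nodes. Hoeffding's inequality for sampling without replacement gives $q(\mathcal T)\le e^{-c'm}$ with probability tending to one. ∎

### A.3 A Change of Variables

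To bound all admissible proposals, we move the positions of the members of $e$ by order $1/d$. This changes the score of $e$ but leaves $q(e)$ fixed.

Take a smooth, nonzero, $\mathcal S$-invariant function $\chi$ with values in $[0,1]$ and compact support in $\mathcal O$. For $\|t\|\le t_*+1$, put

$$
a_t(z)=\chi(z)\mathcal I(z)^{-1}t\quad\text{for Theorem 2},\qquad a_t(z)=\chi(z)t\quad\text{for Theorem 3}.
$$

Put $a_t=0$ for other $t$. In both cases, $\kappa_1=\int t^\top a_t\,d\nu_t$ is positive and constant on $T$.

Let $\Phi_\tau$ replace $z_i$ by $z_i+(\tau/d)a_t(z_i)$ for each $i\in e$. When $|\tau|/d$ is small, each of these maps is a diffeomorphism of $\mathcal O$. Let $\delta_\tau$ be the resulting change in $s(e)$. Let $e^{\ell_\tau}$ be the ratio of the $\mathbb Q$-densities at $(e,t,\Phi_\tau Z,G)$ and $(e,t,Z,G)$, multiplied by the Jacobian of $\Phi_\tau$.

An admissible $q(e)$ depends only on $(e,G)$. Changing variables in $Z$ therefore gives, for every measurable $g\ge0$,

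$$
\mathbb E_{\mathbb Q}\,g(X)=\mathbb E_{\mathbb Q}\big[g(Xe^{-\delta_\tau})\,e^{\ell_\tau}\big]. \tag{A.6}
$$

Taking $g(x)=x$ and applying Markov's inequality yields

$$
\log X\le\delta_\tau-\ell_\tau+O_P(1). \tag{A.7}
$$

The gradient of $s(e)$ in $z_i$ is $\gamma_m(S_e-z_i)$. Lemma A.2 and the law of large numbers give

$$
\delta_\tau=\tau\lambda\{\kappa_1+o_P(1)\}+O(\tau^2\lambda/d). \tag{A.8}
$$

Split $\ell_\tau=\ell'_\tau+\ell''_\tau$ into the contributions of the positions, including the Jacobian, and of $G$. Given $(e,t)$, the first is a sum of $m$ independent terms. Each term is $O(|\tau|/d)$, because the log density is Lipschitz on compact subsets of $\mathcal O$. Its exponential has mean one, so its mean is $O(\tau^2/d^2)$. Thus

$$
\mathbb E_{\mathbb Q}|\ell'_\tau|\le C\big(\tau^2\lambda/d+|\tau|\sqrt{\lambda/d}\big). \tag{A.9}
$$

For a guiding candidate $f$, let $u_f$ be the change in $s(f)$. The Lipschitz bound gives $|u_f|\le C|\tau|\,|f\cap e|/d$. Taylor's theorem for the Bernoulli log likelihood gives

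$$
\ell''_\tau=\sum_f(A_f-p_f)u_f-\frac12\sum_fp_f(1-p_f)u_f^2\,e^{O(|u_f|)}. \tag{A.10}
$$

### A.4 Upper Bounds on Retained Information

*Proof of the upper bounds in Theorem 2.* Write $\nabla_i$ for the gradient in $z_i$. Apply Hoeffding's inequality for bounded U-statistics conditionally on $z_i$, and take a union bound. This gives

$$
\max_i\Big\|\frac1d\sum_{f\ni i}p_f(1-p_f)\nabla_is(f)\nabla_is(f)^\top-\mathcal I(z_i)\Big\|\to0 \tag{A.11}
$$

in probability under $\mathbb P$, and hence under $\mathbb Q$.

For $t\in T$, put $\kappa_2=\int a_t^\top\mathcal I a_t\,d\nu_t$. Define

$$
U_n=\frac1d\sum_f(A_f-p_f)\sum_{i\in f\cap e}a_t(z_i)^\top\nabla_is(f).
$$

The sum of $p_f$ over the candidates meeting $e$ is $O(md)$. Over those meeting $e$ at least twice, it is $O(m^2d/n)$. By (A.11), the variance of $U_n$ given $(e,t,Z)$ is therefore $\lambda\{\kappa_2+o_P(1)\}$. Its summands are conditionally independent and $O(1/d)$. Also, $u_f$ differs from its linear approximation by $O(d^{-2})$. For fixed $\tau$, (A.9) and (A.10) now give

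$$
\ell_\tau=\tau U_n-\tfrac12\tau^2\lambda\kappa_2+o_P(\lambda+\sqrt\lambda). \tag{A.12}
$$

As $\chi$ increases to one on $\mathcal O$, both $\kappa_1$ and $\kappa_2$ tend to $\kappa$. Consider any sequence of admissible proposals.

*Case $\lambda\to0$.* Jensen's inequality and $\mathbb E_{\mathbb Q}X\le1$ bound the expectation in Lemma A.3 by $b/(1+b)=\psi(b,0)$.

*Case $\lambda\to\infty$.* Take $\tau=-\kappa_1/\kappa_2$. Since $U_n=O_P(\sqrt\lambda)$, (A.7), (A.8) and (A.12) give

$$
\log X\le-\lambda\{\kappa_1^2/(2\kappa_2)-o_P(1)\}.
$$

Choose $\chi$ so that $\kappa_1^2/\kappa_2>(1-\delta)\kappa$, and apply Lemma A.3.

*Case $\lambda\to\lambda_0\in(0,\infty)$.* We adapt the usual characteristic function proof of the convolution theorem of Hájek (1970). By tightness and Lindeberg's theorem, every subsequence has a further subsequence along which $(X,U_n)$ converges in law. Call the limit $(X_\infty,U)$. Then $\mathbb EX_\infty\le1$ and $U\sim N(0,\lambda_0\kappa_2)$.

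The variables $e^{\ell_\tau}$ and their limit all have mean one, so they are uniformly integrable. Passing to the limit in (A.6) gives, for every real $\tau$,

$$
\mathbb Eg(X_\infty)=\mathbb E\Big[g\big(X_\infty e^{-\tau\lambda_0\kappa_1}\big)\,e^{\tau U-\tau^2\lambda_0\kappa_2/2}\Big].
$$

This holds for bounded continuous $g$, and hence for bounded measurable $g$. Take $g(x)=x^{\mathrm iy}\mathbf 1\{x>0\}$ with $y$ real. The right side then extends to an entire function of $\tau$, which must be constant. At $\tau=-\mathrm iy\kappa_1/\kappa_2$ we obtain

$$
\mathbb Eg(X_\infty)=e^{-y^2w/2}\,\mathbb Eg(X_0),\qquad X_0=X_\infty e^{-\kappa_1U/\kappa_2},\qquad w=\lambda_0\kappa_1^2/\kappa_2 .
$$

By uniqueness of Fourier transforms, $X_\infty$ has the law of $X_0e^{\sqrt wN}$ with $N$ independent of $X_0$. In particular, $\mathbb EX_0\le e^{-w/2}$. Jensen's inequality in $X_0$ gives

$$
\mathbb E\frac{bX_\infty}{1+bX_\infty}\le\psi(b,w).
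$$

By Lemma A.3, $\limsup\mathcal R\le\psi(b,w)$. Letting $\chi$ increase to one sends $w$ to $v$. ∎

*Proof of Theorem 3.* Let $f\in\Omega_k$ share $j$ nodes with $e$. Replacing the shared positions by fresh draws gives $\mathbb E_{\mathbb Q}(p_f\mid e,t)\le e^{\beta_k+Cj}\Xi_k$. There are at most $\binom nk(2mk/n)^j/j!$ such candidates, and $\binom nke^{\beta_k}\Xi_k=nd_k/k$. Since $mk\le n$ for large $n$,

$$
\mathbb E_{\mathbb Q}\sum_fp_f|f\cap e|^2e^{C|f\cap e|}
\le\sum_{k\in\mathcal L}\frac{nd_k}k\sum_{j\ge1}\frac{(2mk/n)^j}{j!}j^2e^{C'j}\le C''md .
$$

For small $|\tau|$, (A.9) and (A.10) therefore give $\mathbb E_{\mathbb Q}|\ell_\tau|\le C(\tau^2\lambda+|\tau|\sqrt\lambda)$.

Fix a small $\tau<0$. By (A.8), $\delta_\tau\le-|\tau|\lambda\kappa_1/2$ with probability tending to one. By Markov's inequality, $|\ell_\tau|\le|\tau|\lambda\kappa_1/4$ with probability at least $1-C|\tau|-o(1)$. Then (A.7) and Lemma A.3 give

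$$
\limsup_{n\to\infty}\ \sup_q\mathcal R(q,b)\le C|\tau|\qquad\text{whenever }\log b\le|\tau|\lambda\kappa_1/6 .
$$

Choosing $C|\tau|<1/2$ proves the first claim. Letting $\tau\to0$ proves the second. ∎

### A.5 The Preliminary Estimate

**Lemma A.4.** *Under Assumptions 1 and 4, $\widehat Z$ can be transformed orthogonally so that the errors $\Delta_i=\widehat z_i-z_i$ satisfy, in probability,*

$$
\frac dn\sum_ig(z_i)\Delta_i\Delta_i^\top\to\int g\,\mathcal I^{-1}d\nu,\qquad
\frac{\sqrt d}n\sum_ig(z_i)\Delta_i\to0,\qquad
\frac dn\sum_i\|\Delta_i\|^2\mathbf 1\{\|\Delta_i\|>\varepsilon\}\to0
$$

*for every continuous function $g$ and every $\varepsilon>0$.*

By a finite net argument, the first two limits hold uniformly over any compact family of continuous functions on the ball.

The proof uses two published results.

- **Le et al. (2017, Theorem 2.1).** Let a graph have independent edges with probabilities $p_{ij}$ and adjacency matrix $A$, and put $\bar d=\max np_{ij}$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/\bar d$ nodes leaves a matrix $A'$ with $\|A'-\mathbb EA\|\le C(\sqrt{\bar d}+\sqrt{d'})$. Here $d'$ is the largest remaining degree.
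- **Tu et al. (2016, Lemma 5.4).** For $Y,Z\in\mathbb R^{n\times r}$, we have $\min_{O\in O(r)}\|YO-Z\|_F^2\le\|YY^\top-ZZ^\top\|_F^2/\{2(\sqrt2-1)\sigma_r^2(Z)\}$.

*Proof.* Note that $d_0\asymp d$. By Chernoff bounds, the following hold with probability tending to one:

- $\sigma_r^2(Z)\ge cn$;
- every node lies in at most $3\eta n$ pairs of colors 1 and 2;
- for every $i$, the sum of $z_jz_j^\top$ over its color-2 partners is at least $c\eta nI_r$.

All steps of the algorithm commute with orthogonal transformations, so we may align the estimate with $Z$ after each step.

*Spectral start.* Truncate the series of $\exp(z_i^\top z_j/\sqrt r)$ at degree $\lceil\log d_0\rceil$. This gives a matrix $E_K$ of rank at most $K$, with entrywise error $O(1/d)$.

Given $Z$, the color-1 graph has independent edges with probabilities $\eta p_{\{i,j\}}$, so $\bar d\asymp\eta d$. By the Chernoff and Markov inequalities, at most $10n/\bar d$ nodes are trimmed, with probability tending to one. By the result of Le et al., the rescaled matrix differs from $E_K$ in operator norm by

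$$
O\big(n/\sqrt{\eta d}+d+n/d\big)=O\big(n/\sqrt{\eta d}\big).
$$

The term $d$ accounts for the diagonal and for the difference between the logistic and exponential links.

The best rank-$K$ approximation thus has Frobenius error $O\{n\sqrt{K/(\eta d)}\}$. Clipping, taking logarithms and projecting to rank $r$ increase this error by at most a constant factor. The result of Tu et al. gives

$$
\widetilde\varepsilon^{\,2}:=n^{-1}\|\widetilde Z-Z\|_F^2=O_P\{K/(\eta d)\}.
$$

*Node-wise refit.* Since $\widetilde\varepsilon=o_P(\eta)$, every loss in step 3 is strongly convex with modulus $c\eta d$. Condition on $Z$, the colors and the color-1 data. The gradient of the $i$th loss at $z_i$ is a centered sum with fourth moment $O\{(\eta d)^2\}$, plus a bias of norm at most $Cd\widetilde\varepsilon$. Strong convexity gives

$$
\frac1n\sum_i\|\check z_i-z_i\|^4=O_P\{(\eta d)^{-2}+\widetilde\varepsilon^{\,4}\eta^{-4}\}=O_P(K^2d^{-5/4})=o_P(1/d). \tag{A.13}
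$$

Now align $\check Z$ optimally with $Z$. The transformation is within $Cn^{-1/2}\|\check Z-Z\|_F$ of the identity, so (A.13) persists. Afterwards, $\check Z^\top(Z-\check Z)$ is symmetric.

*The matrix $\check F$.* Its kernel contains $\{\check ZB:B^\top=-B\}$, because scores are invariant under rotations. The orthogonal complement of this space consists of the matrices $V$ with $\check Z^\top V$ symmetric. For such $V$,

$$
\|V\check Z^\top+\check ZV^\top\|_F^2\ge2\sigma_r^2(\check Z)\|V\|_F^2 .
$$

Keeping only the color-3 pairs in $\check F$ gives

$$
\langle V,\check FV\rangle\ge\frac{cd}n\Big\{\|V\check Z^\top+\check ZV^\top\|_F^2-C(\eta n+1)\|V\|_F^2\Big\}\ge c'd\|V\|_F^2 .
$$

Hence $\|\check F^+\|\le C/d$. The projection $\Pi$ onto the kernel has rank at most $r^2$, and $\Pi(Z-\check Z)=0$.

Let $D$ be the block diagonal part of $\check F$. Its $r\times r$ blocks $D_i$ have eigenvalues of order $d$. The other blocks of $\check F$ are $O(d/n)$, so $\|\check F-D\|_F\le Cd$ and $\|\check F\|\le Cd$. The identity

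$$
\check F^+-D^{-1}=-\{\Pi+\check F^+(\check F-D)\}D^{-1}
$$

then gives $\|\check F^+-D^{-1}\|_F\le C/d$.

*One-step correction.* Condition also on the color-2 data. With $\check w_f=\check p_f(1-\check p_f)$, Taylor's theorem gives

$$
p_f-\check p_f=\check w_f\{\langle\check g_f,Z-\check Z\rangle+R_f\},\qquad|R_f|\le C\sum_{i\in f}\|\check z_i-z_i\|^2 .
$$

Let $\xi=\sum_f(A_f-p_f)\check g_f$. It has mean zero and covariance at most $C\check F$. Before the final projection,

$$
\widehat Z-Z=D^{-1}\xi+(\check F^+-D^{-1})\xi+\check F^+\sum_f\check w_fR_f\check g_f .
$$

The second term has expected squared norm $O(1/d)$. The third is a weighted least squares coefficient, so its squared norm is at most

$$
\|\check F^+\|\sum_f\check w_fR_f^2\le C\sum_i\|\check z_i-z_i\|^4=o_P(n/d).
$$

Errors of total squared norm $o_P(n/d)$ do not affect the three limits. It therefore suffices to treat $\zeta_i=D_i^{-1}\xi_i$.

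The bound $\mathbb E\|\zeta_i\|^4\le C/d^2$ gives the third limit. The covariance bound on $\xi$ gives the second.

For the first, (A.11) and (A.13) show that $D_i/d$ and $\operatorname{Cov}(\xi_i)/d$ both differ from $\mathcal I(z_i)$ by $o_P(1)$ on average over $i$. The conditional mean of the sum thus has the stated limit. For $i\ne j$, the vectors $\xi_i$ and $\xi_j$ become independent once the candidates containing both nodes are removed. The removed sums have fourth moment $O(d/n)$. So the covariances between entries of $d\zeta_i\zeta_i^\top$ and $d\zeta_j\zeta_j^\top$ tend to zero uniformly, and Chebyshev's inequality gives the first limit.

The final projection moves only rows whose error exceeds one, and moves each by at most its error. By the third limit, its total squared effect is $o_P(n/d)$. ∎

### A.6 Attainment in Theorem 2 and Proof of Corollary 1

Align $\widehat Z$ as in Lemma A.4. The estimated positions are bounded, so $\widehat\rho(t)\le\phi(t)e^{Cm(1+\|t\|)}$ and $\binom nm\widehat q(e)\le e^{C'm}$. By monotonicity we may assume $\log b=O(m)$. Then (A.4) holds, and it suffices to bound $\mathbb E\Gamma_b(P_Z,\widehat q)$ from below.

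*Step 1: keep the field.* Put $M_n(t)=n^{-1}\sum_ik_t(z_i)$ and $w_t(i)=k_t(z_i)/\{nM_n(t)\}$. Define $\widehat w_t$ in the same way from $\widehat Z$. On fields and ordered $m$-tuples, consider the densities

$$
P^\circ=\rho(t)\prod_{l=1}^mw_t(i_l),\qquad q^\circ=\widehat\rho(t)\prod_{l=1}^m\widehat w_t(i_l).
$$

Let $P'$ be the law of $e\sim P_Z$, in random order, together with its field. By (3), on tuples without repeats,

$$
\frac{P'}{P^\circ}=\frac{\Xi_m}{\Xi(Z)}\cdot\frac{n^m}{m!\binom nm}\cdot\Big\{\frac{M_n(t)}{M(t)}\Big\}^m .
$$

On any fixed ball, $M_n-M$ and its gradient are uniformly $O_P(n^{-1/2})$. This follows from Sobolev's inequality, since each derivative has mean zero and variance $O(1/n)$. Because $m^2=o(n)$, repeats have vanishing probability under $P^\circ$, and the displayed ratio tends to one in probability. Hence $\mathbb E\|P'-P^\circ\|_1\to0$.

The function $(x,y)\mapsto bxy/(by+x)$ is concave and homogeneous of degree one. Marginalizing both arguments can therefore only increase $\Gamma_b$. The function is also 1-Lipschitz in $x$. It follows that

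$$
\mathbb E\Gamma_b(P_Z,\widehat q)\ge\mathbb E\operatorname{logit}^{-1}\!\Big(\log b+\log\frac{q^\circ}{P^\circ}\Big)-o(1), \tag{A.14}
$$

where $(t,i_1,\dots,i_m)\sim P^\circ$ on the right. In particular, $t\sim\rho$ is independent of $(Z,\widehat Z)$.

*Step 2: the field.* The function $Q=\log\overline M-\log M$ is $\mathcal S$-invariant, so it has a single value $Q_T$ on $T$. Its gradient is bounded by $2L+1$ everywhere.

On any fixed ball, $\varepsilon_n:=\sup\|\nabla Q\|=o_P(d^{-1/2})$. To see this, expand $\widehat M-M_n$ and its gradient to first order in the $\Delta_i$. Lemma A.4 makes the linear terms $o_P(d^{-1/2})$ and the remainders $O_P(1/d)$. Then use the bound on $M_n-M$ and average over $\mathcal S$.

Put $R=2(2L+1)/c_0$, and take the ball of radius $t_*+R$. Then

$$
|Q(t)-Q_T|\le
\begin{cases}
\varepsilon_n\operatorname{dist}(t,T),&\operatorname{dist}(t,T)\le R,\\[2pt]
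c_0\operatorname{dist}(t,T)^2/2,&\operatorname{dist}(t,T)>R .
\end{cases}
$$

By (A.1), $\sqrt m\operatorname{dist}(t,T)$ is uniformly sub-Gaussian under $\rho$. Hence

$$
\log\int e^{m(Q-Q_T)}\rho\le C(\sqrt m\,\varepsilon_n+m\varepsilon_n^2)+o(1).
$$

Since $\widehat\rho\propto e^{mQ}\rho$, we conclude that

$$
\log\{\widehat\rho(t)/\rho(t)\}\ge-o_P(1+\lambda). \tag{A.15}
$$

*Step 3: the nodes.* Put $y_i=\log\{k_t(\widehat z_i)/k_t(z_i)\}=t^\top\Delta_i+O(\|\Delta_i\|/m)$. Let $\mathbb E_w$ denote averaging over $i\sim w_t$, and put $\bar y_i=y_i-\mathbb E_wy$. Then

$$
Y:=\sum_l\log\frac{\widehat w_t(i_l)}{w_t(i_l)}=\sum_l\bar y_{i_l}-m\log\mathbb E_we^{\bar y}.
$$

Since $\operatorname{dist}(t,T)\to0$, Lemma A.4 gives, in probability,

$$
d\,\mathbb E_w\bar y^2\to\kappa,\qquad d\,\mathbb E_w\big[\bar y^2\mathbf 1\{|\bar y|>\varepsilon\}\big]\to0\quad\text{for every }\varepsilon>0 .
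$$

The $\bar y_i$ are uniformly bounded when $t$ is near $T$, so $m\log\mathbb E_we^{\bar y}=\{1+o_P(1)\}v_n/2$. Given $(Z,\widehat Z,t)$, the terms $\bar y_{i_l}$ are independent and centered, with total variance $\{1+o_P(1)\}v_n$.

If $v_n\to v<\infty$, then $Y$ converges in law to $N(-v/2,v)$. This follows from Lindeberg's theorem when $v>0$ and from Chebyshev's inequality when $v=0$. Now (A.14) and (A.15) give $\liminf\mathcal R(\widehat q,b)\ge\psi(b,v)$.

If $v_n\to\infty$, then $Y=-\{1+o_P(1)\}v_n/2$. The same inequalities give $\mathcal R(\widehat q,b)\to1$ when $\log b\ge(1+\delta)v_n/2$. Together with Section A.4, this proves Theorem 2. ∎

*Proof of Corollary 1.* Every subsequence has a further subsequence along which $v_n$ converges in $[0,\infty]$. If the limit $v$ is finite, then $\psi(\cdot,v)$ is strictly increasing and equals $1/2$ at $e^{v/2}$. Theorem 2(a) and monotonicity give $\log b^*\to v/2$. If the limit is infinite, Theorem 2(b) gives $\log b^*/v_n\to1/2$. ∎
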